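\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\err}{err}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\title{Near-separable Non-negative Matrix Factorization with Sparse Gross Errors: Exact Anchor Recovery and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kumar and Sindhwani designed an $\ell_1$ conical hull algorithm for separable NMF with sparse noise, and proved it correct when the noise is zero. We prove exact anchor recovery when an adversary replaces $s$ entries of \emph{every} column by arbitrary values. Let $r$ be the number of anchors, and let $d$ be the least number of rows whose deletion makes an anchor redundant. The anchors are determined by the data if $d>2(r+1)s$, and this bound is sharp. A deterministic polynomial-time algorithm finds them if $d>(3r+10)(r+1)s$, with no assumption on rank, conditioning or incoherence. The exponent is optimal: under the promise $d\ge r^{2-\varepsilon}s$, polynomial-time recovery would imply P\,=\,NP. If some $2r$ columns of the right factor are in general position, the same algorithm needs only $d>22(r+1)s$, which is optimal for that class up to a factor of $11$.
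\end{abstract}

\section{Introduction}

Non-negative matrix factorization (NMF) writes a matrix $M\in\R_+^{m\times n}$ as $WH$ with $W\in\R_+^{m\times r}$ and $H\in\R_+^{r\times n}$. It is NP-hard in general, but tractable when it is \emph{separable}, meaning that $H$ contains the $r\times r$ identity as a submatrix \cite{DS,AGKM}. The columns of $W$ then occur among those of $M$, where they are called \emph{anchors}, and the task is to locate them.

The \textsc{Xray} algorithms \cite{KSK} locate one anchor at a time by growing a cone. Kumar and Sindhwani \cite{KS} gave an $\ell_1$ version intended for data $X=M+S$ with sparse $S$, such as a video background hidden in places by moving objects. Their main theorem \cite[Theorem 3.1]{KS} says that each iteration adds a new anchor, provided that $S=0$ and the selection rule has no tie. They leave the analysis under noise open.

In this paper we obtain the same conclusion in the presence of sparse noise, by placing a cleaning step before their iteration. We assume only that each column of $S$ has at most $s$ nonzero entries. Positions and magnitudes are adversarial, the anchors may be corrupted, and whole rows may be overwritten. The tolerable value of $s$ is governed by the \emph{margin}
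\begin{equation}\label{eq:margin}
d=\min_{1\le k\le r}\ \min_{z\ge0}\ \|W_k-W_{-k}z\|_0 .
\end{equation}
Here $W_k$ is column $k$, $W_{-k}$ consists of the other columns, and $\|\cdot\|_0$ counts nonzero entries. The condition $d\ge1$ just says that no anchor is redundant, and a generic $W$ has $d\ge m-r+1$. The results are as follows.

\begin{center}
\begin{tabular}{lll}
\hline
Setting & Exact recovery if & Not guaranteed by\\
\hline
Unlimited time & $d>2(r+1)s$ & $d\ge2(r+1)s$\\
Polynomial time, any $H$ & $d>(3r+10)(r+1)s$ & $d\ge r^{2-\varepsilon}s$, unless P\,=\,NP\\
Polynomial time, generic $H$ & $d>22(r+1)s$ & $d\ge2(r+1)s$\\
\hline
\end{tabular}
\end{center}

In the last line, generic means that some $2r$ columns of $H$ are in general position, that is, every $r$ of them are linearly independent. One algorithm achieves both polynomial-time bounds, given only $X$ and $r$ (Theorem~\ref{thm:main}). The other entries are Theorems~\ref{thm:info} and~\ref{thm:hard}. Setting $s=0$ gives back the guarantee of \cite{KS}, without the hypothesis on ties.

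\medskip\noindent{\bf Related Work:} Robustness theorems for separable NMF bound the \emph{norm} of the noise in terms of the conditioning of $W$. This is so for the method of Arora et al.\ \cite{AGKM}, for Hottopixx and its refinements \cite{BRRT,G,Miz}, and for successive projection \cite{GV,BG}. One large error in an anchor violates their hypotheses. Variants that allow outlying columns \cite{GV,GL} still need nearly clean anchors.

One could instead run Robust PCA first. Its guarantees require incoherence on both sides, together with either random error positions \cite{CLMW} or an error fraction $O(1/(\mu r))$ in every column \emph{and every row} \cite{HKZ,NNSAJ}, where $\mu$ is the largest normalized leverage score. Those results recover all of $M$, which is impossible in our model, so they are not subsumed by ours. For anchor recovery with generic factors, we tolerate a fraction of order $1/r$ per column (when $m,n\ge2r$), whatever $\mu$ is and with no condition on rows. Pimentel-Alarc\'on and Nowak \cite{PN} replace incoherence by general position in a random sampling method. Bringmann et al.\ \cite{BKW} approximate the best total $\ell_0$ error within $O(r^2\log(n/r))$ using $O(r\log(n/r))$ columns, which need not be anchors. We know of no earlier exact anchor recovery theorem for the model studied here.

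Our cleaning step minimizes the function that appears in the matroid union theorem (see \cite{E}). The use of submodular minimization to find outliers is due to Hardt and Moitra \cite{HM}, who recover a subspace when whole points are corrupted and the points are in general position.

\section{Geometric Intuition}

A single wrong entry can push an interior column out of the cone of $W$, where it looks like any other extreme ray. Discarding the damaged rows is no remedy, since with many columns every row may be damaged.

The situation is better if the error has low rank as well as sparse columns. If it has rank $\rho$, then $\rho$ of its columns span the others, so:
\begin{quote}
$(\ast)$ A matrix of rank at most $\rho$ with at most $e$ nonzeros per column has at most $e\rho$ nonzero rows.
\end{quote}
We therefore change $O(s)$ entries per column so that, on most rows, all columns lie in a space of dimension at most $2r$. We choose these rows so that no subspace of that space has small support. By a refinement of $(\ast)$, any directions created by the errors would have small support, so none remain. The result is exactly separable, with the true $H$. Some of its rows may still be wrong, but the margin ensures that the correct rows keep all $r$ rays extreme. The cone can then be grown as in the noiseless case.

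\section{Near-separable NMF with Sparse Gross Errors}\label{sec:alg}

Throughout, $X=M+S$ with $M=WH$ separable and $\|S_j\|_0\le s$ for every $j$. Column $j$ is an \emph{anchor of type $k$} if $H_j$ is a positive multiple of the unit vector $\mathbf e_k$. An \emph{anchor set} consists of one anchor of each type. Fix $A^*=(a_1,\dots,a_r)$ with $H_{A^*}=I$. We write $X_A$ for the columns in $A$, and $X_{R,A}$ for their restriction to the rows in $R$. The support of a subspace is the union of the supports of its vectors. Running times refer to rational $X$.

Two features of $H$ enter the bound. Let $\kappa$ be the largest number of nonzeros in a column of $H$. Let $\delta$ be the largest number for which some probability vector $\pi$ on $[n]$ satisfies
\[
\pi(\{j:u^TH_j\neq0\})\ge\delta\qquad\text{for all }u\in\R^r\setminus\{0\}.
\]
The uniform distribution on $A^*$ gives $\delta\ge1/r$. Put
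\[
\lambda=\min\{\kappa+1,\ 1+\lceil2/\delta\rceil\}.
\]
Always $2\le\lambda\le r+1$. If some $2r$ columns of $H$ are in general position, the uniform distribution on them gives $\delta\ge1/2$, so $\lambda\le5$.

We describe the steps for given $s$ and $\lambda$. The algorithm tries all values.

\medskip\noindent{\bf Cleaning Step:} If $s=0$, put $L=X$. Otherwise put $\tau=2s$ and $\sigma=3\lambda s$, and define
\[
c_t(R,B)=m-|R|+t\,\rank X_{R,B},\qquad f(B)=\min_{R\subseteq[m]}c_\tau(R,B).
\]
The function $c_t(\cdot,B)$ is submodular, so a minimizer can be found in polynomial time \cite{Sch}.
\begin{enumerate}
\item Start from $B=\emptyset$. While some $j$ has $f(B\cup\{j\})\ge f(B)+\tau$, add it to $B$.
\item For each $j\in[n]$, let $R_j$ minimize $c_\tau(\cdot,B\cup\{j\})$, and solve $X_{R_j,B}\,y_j=X_{R_j,j}$.
\item Let $R$ minimize $c_\sigma(\cdot,B)$, and let $L$ have columns $L_j=X_{R,B}\,y_j$.
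\end{enumerate}
In either case, let $Y$ consist of the rows of $L$ that have no negative entry.

\medskip\noindent{\bf Projection Step:} As in \cite{KS}, each column is projected onto the current cone in the $\ell_1$ norm. By linear programming duality,
\begin{equation}\label{eq:proj}
\min_{h\ge0}\|Y_i-Y_Ah\|_1=\max\{D^TY_i:\ D^TY_A\le0,\ \|D\|_\infty\le1\}.
\end{equation}

\medskip\noindent{\bf Selection Step:} Take $i$ for which \eqref{eq:proj} is positive, and an optimal $D$. Among the nonzero columns, select one that lexicographically maximizes the vector
\begin{equation}\label{eq:sel}
(D^TY_j,\ Y_j)\,/\,\mathbf 1^TY_j .
\end{equation}
This is the rule of \cite{KS} with the standard lexicographic treatment of ties.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
{\bf Algorithm 1: \textsc{CleanXray}.} Input: $X$ and $r$.

\smallskip
For each guess of $(s,\lambda)$ in $\{0,\dots,m\}\times\{2,\dots,r+1\}$:
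\begin{enumerate}
\item Compute $Y$ by the Cleaning Step, and set $A=\emptyset$.
\item While $|A|<r$ and \eqref{eq:proj} is positive for some $i$, add to $A$ the column selected by \eqref{eq:sel}.
\item Let $\widehat H\ge0$ minimize $\|Y-Y_A\widehat H\|_1$.
\end{enumerate}
Return the pair $(A,\widehat H)$ with the smallest value of $\err(A,\widehat H)=\max_j\|X_j-X_A\widehat H_j\|_0$.
\end{minipage}}
\end{center}

We first show that a small value of $\err$ certifies the anchors.

\begin{lem}\label{lem:cert}
If $|A|\le r$, $\widehat H\ge0$ and $\err(A,\widehat H)+(r+1)s<d$, then $A$ is an anchor set.
\end{lem}
\begin{proof}
At most $(r+1)s$ rows are corrupted in the columns $A\cup\{j\}$. Hence
\begin{equation}\label{eq:cleanres}
\|M_j-M_A\widehat H_j\|_0\le\err(A,\widehat H)+(r+1)s\qquad\text{for all }j.
\end{equation}
Take $j=a_k$ and $u=H_A\widehat H_j\ge0$. Then $W_k=Wu$ on a set $G$ that omits fewer than $d$ rows. If $u_k<1$, then $W_k=W_{-k}u_{-k}/(1-u_k)$ on $G$, contradicting \eqref{eq:margin}. So $u-\mathbf e_k\ge0$, and $W(u-\mathbf e_k)=0$ on $G$. Every column of $W$ is non-negative, and is nonzero on $G$ (take $z=0$ in \eqref{eq:margin}). Therefore $u=\mathbf e_k$. As $H_A$ and $\widehat H_j$ are non-negative, some column of $H_A$ is a positive multiple of $\mathbf e_k$. This holds for all $k$, and $|A|\le r$.
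\end{proof}

The next three lemmas analyze the Cleaning Step for the true $s$ and $\lambda$.

\begin{lem}\label{lem:clean}
Let $s\ge1$. The vectors $y_j$ exist, and:
\begin{enumerate}
\item[(a)] $m-|R|\le(3\lambda+2)rs$;
\item[(b)] $\|L_j-X_{R,j}\|_0\le2s-1$ for all $j$;
\item[(c)] every subspace $U$ of the column space of $X_{R,B}$ has $|\supp U|\ge\sigma\dim U$.
\end{enumerate}
\end{lem}
\begin{proof}
When the construction of $B$ stops, every $j$ satisfies
\begin{equation}\label{eq:stop}
f(B)\le c_\tau(R_j,B)\le c_\tau(R_j,B\cup\{j\})\le f(B)+\tau-1 .
\end{equation}
The two middle terms differ by $0$ or $\tau$, so they are equal. Thus column $j$ does not raise the rank on $R_j$, and $y_j$ exists. This argument is valid for every guess.

(a) Let $R_0$ be the set of rows on which $S_B$ vanishes. Then $c_t(R_0,B)\le s|B|+tr$ for all $t\ge0$. By construction $f(B)\ge\tau|B|$. Hence $2s|B|\le s|B|+2sr$, that is, $|B|\le2r$. It follows that
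\[
m-|R|\le c_\sigma(R,B)\le c_\sigma(R_0,B)\le2rs+\sigma r.
\]

(b) Put $a=|R\setminus R_j|$ and $b=\rank X_{R,B}-\rank X_{R\cap R_j,B}$. Submodularity and \eqref{eq:stop} give
\[
a-\tau b=c_\tau(R\cap R_j,B)-c_\tau(R,B)\le c_\tau(R_j,B)-c_\tau(R\cup R_j,B)\le\tau-1 .
\]
Since $R$ minimizes $c_\sigma(\cdot,B)$, we also have $a-\sigma b\ge0$. So $(\sigma-\tau)b\le\tau-1$. As $\sigma\ge2\tau$, this forces $b=0$ and $a\le\tau-1$. Finally, $L_j$ agrees with $X_j$ on $R\cap R_j$.

(c) Deleting the rows $\supp U$ from $R$ sends $U$ to zero, so it lowers the rank by at least $\dim U$. It changes $c_\sigma$ by at most $|\supp U|-\sigma\dim U$, and the change cannot be negative.
\end{proof}

\begin{lem}\label{lem:supp}
Let $E$ have $n$ columns, each with at most $e$ nonzeros, and let $U=\{Ex:Hx=0\}$. Then $|\supp U|\le\lambda e\dim U$.
\end{lem}
\begin{proof}
Let $\rho=\dim U$. We may assume $\rho\ge1$. The kernel of $H$ is spanned by the vectors
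\begin{equation}\label{eq:ker}
\mathbf e_j-\textstyle\sum_kH_{kj}\,\mathbf e_{a_k},\qquad j\in[n].
\end{equation}
Their images under $E$ span $U$ and have at most $(\kappa+1)e$ nonzeros each. By $(\ast)$, $|\supp U|\le(\kappa+1)e\rho$.

For the other bound, let $\pi$ attain $\delta$, and let the \emph{weight} of a row vector be the $\pi$-measure of its support. The rows of $E$ have total weight $\sum_j\pi_j\|E_j\|_0\le e$. Consider any $\rho+1$ linearly independent rows of $E$. Since $E$ has rank $\rho$ on $\ker H$, some nonzero combination of them vanishes on $\ker H$. That combination equals $u^TH$ with $u\ne0$, so these rows have total weight at least $\delta$.

Remove such groups of rows until the remaining matrix has rank at most $\rho$. At most $e/\delta$ groups are removed, and by $(\ast)$ at most $e\rho$ nonzero rows remain. So $E$ has at most $(\rho+1)e/\delta+e\rho\le(1+2/\delta)e\rho$ nonzero rows, and these contain $\supp U$.
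\end{proof}

\begin{lem}\label{lem:sep}
We have $Y=Y_{A^*}H$. Moreover, $Y$ agrees with $M$ on a set $G$ of rows with $m-|G|\le(3\lambda+5)rs$.
\end{lem}
\begin{proof}
This is clear if $s=0$. Otherwise let $E=L-M_{R,[n]}$. By Lemma~\ref{lem:clean}(b), its columns have at most $3s-1$ nonzeros. Since $M$ vanishes on $\ker H$, the space $U=E(\ker H)$ equals $L(\ker H)$, and so lies in the column space of $X_{R,B}$. Lemmas~\ref{lem:clean}(c) and~\ref{lem:supp} give
\[
3\lambda s\dim U\le|\supp U|\le\lambda(3s-1)\dim U .
\]
Hence $U=0$. Applying $L$ and $E$ to the vectors \eqref{eq:ker} yields $L=L_{A^*}H$ and $E=E_{A^*}H$. The first identity passes to $Y$. The second shows that $E$ has at most $3rs$ nonzero rows. Let $G$ be the set of the other rows of $R$. On them $L=M\ge0$, so they are kept in $Y$. Lemma~\ref{lem:clean}(a) completes the count.
\end{proof}

The last lemma is the argument of \cite{KS}, with ties included.

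\begin{lem}\label{lem:xray}
Suppose $Y=VH$ with $V\ge0$, and no column of $V$ lies in the cone of the others. Then step 2 of Algorithm 1 makes $r$ iterations, and each adds an anchor of a new type.
\end{lem}
\begin{proof}
Suppose $A$ consists of anchors of fewer than $r$ types. An anchor of a missing type lies outside the cone of $Y_A$, so the loop continues. Let $j$ be the selected column. Its vector \eqref{eq:sel} is a convex combination, with positive weights, of the vectors \eqref{eq:sel} of the columns $a_k$ with $H_{kj}>0$. By lexicographic maximality, all of these equal the vector of $j$. The columns of $V$ lie on distinct rays, so there is only one such $k$, and $j$ is an anchor. Since $D^TY_i>0$, we have $D^TY_j>0$. Since $D^TY_A\le0$, the type of $j$ is new.
\end{proof}

These lemmas combine to give the main result.

\begin{thm}\label{thm:main}
Algorithm 1 is deterministic and runs in polynomial time. If
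\begin{equation}\label{eq:cond}
d>(3\lambda+7)(r+1)s,
\end{equation}
then it returns an anchor set: in the returned run, each of the $r$ iterations adds an anchor of a type not selected before. In particular, it suffices that $d>(3r+10)(r+1)s$. If some $2r$ columns of $H$ are in general position, it suffices that $d>22(r+1)s$.

If moreover $\|Wu\|_0>(3\lambda+7)(r+1)s$ for all $u\ne0$, then $\widehat H$ equals $H$ up to permutation and positive scaling of its rows.
\end{thm}
\begin{proof}
There are $O(mr)$ guesses. Each needs $O(n^2)$ submodular minimizations, $n$ linear systems with entries from $X$, and $O(nr)$ linear programs. By Cramer's rule, the $y_j$ and hence $Y$ can be taken to have polynomial bit length. This proves the time bound.

Consider the true guess. By Lemma~\ref{lem:sep}, $Y=VH$, where $V=Y_{A^*}\ge0$ agrees with $W$ on $G$. Since $m-|G|<d$, no column of $V$ lies in the cone of the others. By Lemma~\ref{lem:xray}, this run finds an anchor set $A$, and so $Y=Y_A\widehat H$. In particular $M=M_A\widehat H$ on $G$, which gives
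\[
\err(A,\widehat H)\le m-|G|+(r+1)s\le(3\lambda+6)(r+1)s .
\]
The returned pair satisfies the same bound. By \eqref{eq:cond} and Lemma~\ref{lem:cert}, it is an anchor set.

For the returned pair, \eqref{eq:cleanres} shows that $W(H_j-H_A\widehat H_j)$ has at most $(3\lambda+7)(r+1)s$ nonzeros. Under the last hypothesis this forces $H=H_A\widehat H$, and $H_A$ is a positively scaled permutation matrix.
\end{proof}

\noindent{\bf Remarks:}

(1) In the synthetic model of \cite{KS}, $W$ has independent uniform entries and $H=[I\ H']$ has Dirichlet columns. For $n\ge2r$, almost surely $\lambda\le5$ and $\|Wu\|_0\ge m-r+1$ for all $u\neq0$. The anchors and $H$ are then recovered under every pattern of at most $(m-r)/(22(r+1))$ errors per column.

(2) Sparse mixtures also help. If each column mixes at most $\kappa$ anchors, then $d>(3\kappa+10)(r+1)s$ suffices. Condition \eqref{eq:cond} allows $W$ to be rank deficient, and allows other columns to be arbitrarily close to the anchors.

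(3) For the true guess, $Y$ is non-negative and exactly separable. So any rule that is correct on noiseless data can replace \eqref{eq:sel} in that run. This includes the Bregman rule of \cite{KS}, under the hypotheses stated there.

\section{Limits of Anchor Recovery}

We first find the exact tolerance when running time is ignored.

\begin{thm}\label{thm:info}
(a) If $d>2(r+1)s$, an anchor set can be found from $X$ and $r$ with $(mn)^{O(r)}$ linear programs.

(b) For all $r\ge2$ and $s\ge1$, some $X\ge0$ has two decompositions $X=WH+S=W'H'+S'$ that have no anchor in common. Both are separable with $r$ anchors, have at most $s$ errors per column, and have margin at least $2(r+1)s$. Both $H$ and $H'$ consist of $2r$ columns in general position.
\end{thm}
\begin{proof}
(a) We have $\err(A^*,H)\le(r+1)s$. By Lemma~\ref{lem:cert}, any minimizer of $\err$ over $|A|=r$ and $\widehat H\ge0$ gives an anchor set. To find one, enumerate $A$, $j$ and the sets $J$ of at most $r$ rows. For each, compute some $h\ge0$ with $X_{J,A}h=X_{J,j}$, if there is one, and keep the best $h$ for each $(A,j)$. This is exact. Indeed, if an optimal vector fits the rows $G$, and $J\subseteq G$ is a row basis of $X_{G,A}$, then every solution on $J$ fits all of $G$.

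(b) Let $P$ be the $r\times r$ Cauchy matrix $P_{kl}=1/(r(k+l))$. All its square minors are nonzero, and its row sums are at most $1/2$. So $Z=(I-P^2)^{-1}=\sum_{i\ge0}P^{2i}$ is non-negative and commutes with $P$. Put
\[
W=\begin{bmatrix}I\\P\end{bmatrix}Z,\quad H=[\,I\ \ P\,],\qquad
W'=\begin{bmatrix}P\\I\end{bmatrix}Z,\quad H'=[\,P\ \ I\,].
\]
Then
\[
WH-W'H'=\begin{bmatrix}I&0\\0&-I\end{bmatrix}.
\]
Any $r$ rows of $W$ or of $W'$ are independent, as are any $r$ columns of $H$ or of $H'$. Both margins are therefore at least $r+1$. Repeat every row $2s$ times, which multiplies the margins by $2s$. Let $X$ take $s$ copies of each row from $WH$ and the other $s$ from $W'H'$. It differs from each product in $s$ entries per column. Since $P>0$ and $r\ge2$, the anchors are the first $r$ columns in one case and the last $r$ in the other.
\end{proof}

For arbitrary $H$, Theorem~\ref{thm:main} asks for a margin larger than this by a factor of order $r$. Up to $r^{\varepsilon}$, every efficient algorithm must ask for the same.

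\begin{thm}\label{thm:hard}
Fix $0<\varepsilon<1$. Suppose a polynomial-time algorithm, given $X$, $r$ and $s\ge1$, returns an anchor set whenever $d\ge r^{2-\varepsilon}s$. Then {\rm P\,=\,NP}. This holds even for non-negative integer $X$ with $n=r+1$.
\end{thm}

The Appendix contains the proof. One factor $r^{1-o(1)}$ comes from the hardness of finding sparse non-negative solutions of linear systems. The other factor $r$ comes from spreading the violated equations over the anchor columns.

\section{Conclusion and Future Work}

With a cleaning step, the $\ell_1$ conical hull method recovers the anchors exactly under adversarial sparse errors. The worst-case tolerance per column is $d/(2(r+1))$ with unlimited time. In polynomial time it is at least of order $d/r^2$, and the exponent $2$ cannot be lowered unless P\,=\,NP. Generic mixtures allow order $d/r$ in polynomial time.

The analysis uses exact ranks, so it does not cover dense noise added to the sparse errors. The cleaning step is also much more expensive than the original iteration, and we have run no experiments. A fast and numerically stable version is the natural next problem.

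\appendix
\section{Hardness of Anchor Recovery}

We prove Theorem~\ref{thm:hard} from a gap lemma for sparse solutions of linear systems. Polynomial gaps for the analogous problem over finite fields were obtained in 2026, beginning with a report by OpenAI; see the account in \cite{Gao}. The idea of using tables of Reed--Solomon evaluations comes from that line of work, and the final product construction is from \cite{ABSS}. We need a version over the non-negative reals as a tool, and give its proof. Auxiliary notation in this appendix is independent of Section~\ref{sec:alg}.

We use the following result of Guruswami, Umans and Vadhan \cite[Theorem 3.3]{GUV}. Let $E$ be an irreducible polynomial of degree $\ell$ over $\F_q$, and let $h,c$ be positive integers. For a polynomial $x$ of degree less than $\ell$ and $y\in\F_q$, put
\[
g_y(x)=\big((x^{h^i}\bmod E)(y)\big)_{0\le i<c}\in\F_q^c .
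\]
Then every set $\Pi$ of at most $h^c$ such polynomials satisfies
\begin{equation}\label{eq:guv}
\sum_{y\in\F_q}|g_y(\Pi)|\ge\big(q-(\ell-1)(h-1)c\big)\,|\Pi| .
\end{equation}
In characteristic two, such an $E$ can be found deterministically in time polynomial in $\ell$ and $\log q$ \cite{Sho}.

\begin{lem}\label{lem:gap}
Fix $0<\eta<1$. From a CNF formula with $N$ clauses of one to three literals, one can construct in polynomial time an integer system $Cz=b$ in $p\ge N$ variables with $b\ge0$, a set $O\subseteq[p]$, and an integer $k\ge1$, such that $p$ and $k$ depend only on $N$ and $\eta$, and:
\begin{enumerate}
\item[(i)] if the formula is satisfiable, some solution $z\in\{0,1\}^p$ has $\|z_O\|_0\le k$;
\item[(ii)] otherwise, every real solution $z\ge0$ has $\|z_O\|_0\ge p^{1-\eta}k$.
\end{enumerate}
\end{lem}
\begin{proof}
\emph{Encoding.} Introduce a coordinate for each pair of occurrences of the same variable, and pad with zero coordinates to $\ell=9N^2$. Encode a satisfying assignment of clause $i$ as a vector in $\F_2^\ell$: its entry at a pair is the sum of the values assigned to the variable at those occurrences of the pair that lie in clause $i$. Let $V_i$ be the set of these vectors, so $|V_i|\le7$. The formula is satisfiable exactly when $0\in V_1+\dots+V_N$.

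\emph{Hash maps.} Let $c=\lceil15/\eta\rceil$, and let $a$ be the least power of two with $a\ge c\ell$. Put
\[
h=a^c,\qquad q=ah,\qquad K=h^c\ge q^{c-1},\qquad Q=q^{2c}>N\ell K^2 .
\]
Regard $x\in\F_2^\ell$ as a polynomial with coefficients $0$ and $1$. Let $\cF$ be the family of maps $x\mapsto x(t)$, indexed by $t\in\F_Q$. Let $\cG$ be the family of maps $g_y$, indexed by $y\in\F_q$. All these maps are additive, because $h$ is a power of two. Two distinct vectors collide under fewer than $\ell$ members of $\cF$. By \eqref{eq:guv}, every set $\Pi$ of $K$ vectors has $\sum_{g\in\cG}|g(\Pi)|\ge K$.

\emph{A gadget.} The gadget has an input variable $w$. For $i\in[N]$ and $f,g$ in the disjoint union $\cF\sqcup\cG$, it has variables $z^i_f(\alpha,v)$ and $z^i_{fg}(\alpha,\beta,v)$, where $v\in V_i$ and $\alpha,\beta$ run over the codomains of $f,g$. For $g\in\cG$ it has \emph{output} variables $o^i_g(\beta)$. Let $T^0_{fg}$ be the table with value $w$ at $(0,0)$ and zero elsewhere, and abbreviate
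\[
T^i_{fg}(\alpha,\beta)=\sum_vz^i_{fg}\big(\alpha+f(v),\,\beta+g(v),\,v\big).
\]
The equations, all homogeneous, are
\begin{gather}
\sum_vz^i_{fg}(\alpha,\beta,v)=T^{i-1}_{fg}(\alpha,\beta),\qquad T^N_{fg}=T^0_{fg},\label{eq:flow}\\
\sum_\beta z^i_{fg}(\alpha,\beta,v)=z^i_f(\alpha,v),\qquad\sum_\alpha z^i_{fg}(\alpha,\beta,v)=z^i_g(\beta,v),\label{eq:marg}\\
o^i_g(\beta)=\sum_vz^i_g\big(\beta+g(v),\,v\big).\notag
\end{gather}
There are at most $44NQ^4\le q^{10c}$ variables, of which $Nq^{c+1}\le q^{c+2}$ are outputs.

Suppose $v_1+\dots+v_N=0$ with $v_i\in V_i$, and put $x_i=v_1+\dots+v_i$. Let $w=1$ and let $z^i_{fg}$ be the indicator of $(f(x_{i-1}),g(x_{i-1}),v_i)$. This extends to a $0/1$ solution with $Nq\le q^2$ nonzero outputs.

\emph{Soundness of the gadget.} Suppose a non-negative solution has $w>0$ and fewer than $K$ nonzero outputs. We show that the formula is satisfiable. Scale so that $w=1$. For $i=0,\dots,N$ we construct a distribution $\mu_i$ on $V_1+\dots+V_i$, and a subfamily $\cF_i$ that omits at most $i\ell K^2$ members of $\cF$ and so is nonempty. Every $f\in\cF_i$ will have two properties:
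\begin{itemize}
\item $f$ is injective on $\supp\mu_i\cup\{0\}$;
\item for all $g$, the table $T^i_{fg}$ is the law of $(f(x),g(x))$ for $x\sim\mu_i$.
\end{itemize}
Start with the point mass at $0$ and $\cF_0=\cF$. For the step, let $f\in\cF_{i-1}$ and define $\nu_f(x,v)=z^i_f(f(x),v)$ for $x\in\supp\mu_{i-1}$. By \eqref{eq:flow} and non-negativity, $z^i_{fg}(\alpha,\beta,v)$ vanishes unless $(\alpha,\beta)=(f(x),g(x))$ for some $x\in\supp\mu_{i-1}$. This $x$ is determined by $\alpha$, so \eqref{eq:marg} gives
\[
z^i_{fg}(f(x),g(x),v)=\nu_f(x,v).
\]
Thus $\nu_f$ is a probability distribution, and $z^i_g$ is the law of $(g(x),v)$ under $\nu_f$. Taking $g\in\cF_{i-1}$ shows that $\nu_g=\nu_f$. Let $\mu_i$ be the law of $x+v$ under this common distribution.

By additivity, the second property holds at step $i$ for all $f\in\cF_{i-1}$, and $o^i_g$ is the law of $g(x)$ for $x\sim\mu_i$. Since fewer than $K$ outputs are nonzero, \eqref{eq:guv} gives $|\supp\mu_i|<K$. So at most $\ell K^2$ members of $\cF$ fail to be injective on $\supp\mu_i\cup\{0\}$. Removing them from $\cF_{i-1}$ gives $\cF_i$.

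Finally take $f\in\cF_N$ and $x\in\supp\mu_N$. The equation $T^N_{fg}=T^0_{fg}$ gives $f(x)=0=f(0)$. Hence $x=0$, and the formula is satisfiable.

\emph{Amplification.} Arrange copies of the gadget in a tree with $c$ levels. Set the input of the root to $1$. Each output of a copy above the last level is the input of its own child copy. Let $O$ be the set of outputs on the last level. There are at most $q^{(c+2)c}$ copies, so we can pad with unused variables to $p=q^{c^2+12c}$, which is polynomial in $N$. Put $k=q^{2c}$.

If the formula is satisfiable, use the $0/1$ solution in copies with input $1$, and zero in the others. This proves (i). Otherwise every copy with positive input has at least $K$ positive outputs, so
\[
\|z_O\|_0\ge K^c\ge q^{c^2-c}=p^{(c-3)/(c+12)}\,k\ge p^{1-\eta}k .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Apply Lemma~\ref{lem:gap} with $\eta=\varepsilon/2$. By repeating clauses we may assume $p^{\eta}\ge41$. We turn the system into a non-negative integer matrix with four columns for each variable and one \emph{target} column. It has three kinds of rows.
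\begin{enumerate}
\item For each variable there are four rows. On them its four columns read $(1,0,1,0)$, $(0,1,0,1)$, $(1,0,0,1)$, $(0,1,1,0)$, and the target reads $(1,1,1,1)$.
\item For each equation $t$ there is one row. It has $C_{ti}^+=\max(C_{ti},0)$ in the first column of variable $i$, $C_{ti}^-=\max(-C_{ti},0)$ in its third column, and $b_t+\sum_iC_{ti}^-$ in the target.
\item For each $i\in O$ there is one row, with $1$ in the third column of variable $i$ and $1$ in the target.
\end{enumerate}
All other entries are zero. Repeat each row of the first two kinds $2p^2k$ times, and each row of the third kind $2p$ times.

A non-negative combination of the variable columns matches the target on the rows of the first kind exactly when its coefficients have the form $(z_i,z_i,1-z_i,1-z_i)$ with $0\le z_i\le1$. It then matches on the second kind exactly when $Cz=b$, and it misses $2p\|z_O\|_0$ rows of the third kind.

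Now take two formulas with the same number of clauses, exactly one of which is satisfiable. Let $X$ be the block diagonal matrix formed from their two matrices. Put $r=8p+1=n-1$ and $s=k$.

We construct $M$. In the satisfiable block, take the solution from Lemma~\ref{lem:gap}(i). Exactly $2p$ columns have coefficient $1$. For each $i\in O$ with $z_i=1$, match the $2p$ missed rows bijectively with these columns, and change the matched entries from $0$ to $1$. This changes at most $s$ entries per column. In the resulting matrix $M$, the target of the satisfiable block is a non-negative combination of the other $r$ columns. Let these columns form $W$.

We bound the margin of $W$. On its four rows of the first kind, a variable column is not a non-negative combination of the other columns: every other column that is nonzero there has a positive entry where this one has a zero. So any such combination misses at least $2p^2k$ rows. For the target of the unsatisfiable block, only the columns of that block contribute on its rows. A combination of them either misses a row of the first two kinds, with all its repetitions, or misses at least $2p\cdot p^{1-\eta}k$ rows by Lemma~\ref{lem:gap}(ii). Hence
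\[
d\ge2p^{2-\eta}s\ge81\,p^{2-\varepsilon}s\ge r^{2-\varepsilon}s .
\]
The only anchor set omits the target of the satisfiable block. So the assumed algorithm tells us which of the two formulas is satisfiable.

We finish with Selman's self-reduction \cite{Sel}. Given a formula, take its variables in turn. For a variable $\xi$, form two formulas by adding the unit clause $\xi$ or $\neg\xi$, and run the algorithm on their matrix $X$ within its time bound. Keep the formula whose target is omitted, or either formula if the output has another form. If the current formula is satisfiable, so is the one kept. At the end the unit clauses specify an assignment, which satisfies the original formula if any assignment does. This decides 3SAT in polynomial time.
\end{proof}

\end{document}
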